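\documentclass{article}
\usepackage[round]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\clip}{\mathrm{clip}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The cost of invertibility in normalizing flows:\\ tight separations in depth and size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalizing flows tend to be much deeper and larger than generators that need not be invertible. Koehler, Mehta and Risteski asked whether invertibility forces this. By counting parameters, they showed that a flow with $p$ parameters per layer may need depth $k/p$ to imitate a generator of size $k$. Such an argument says nothing once the flow has more parameters than the generator.

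We prove that invertibility itself has a cost. We give an explicit ReLU generator $\R^d\to\R^d$ with depth four and $O(d)$ weights, such that every invertible ReLU network whose output is within total variation distance $0.99$ of it has $\Omega(d^2)$ units. If the network has $N$ units, its depth is $\Omega(d/\log N)$. Both bounds are attained. They use no complexity assumption and no bound on weights or conditioning, and the network need not be invertible layer by layer or have an explicit inverse. Under a mild bound on magnitudes, the depth bound extends to affine couplings and to all standard activations. A version of it holds for networks that are only approximately injective.
\end{abstract}

\section{Introduction}

A generator produces samples by passing Gaussian noise through a neural network. A normalizing flow is a generator whose network is invertible. Invertibility gives access to the likelihood, but successful flows such as RealNVP and Glow \citep{dinh,glow} are very large, and above all very deep. This could be a side effect of training, or of the particular layers in use. It could also be that some distributions are easy to sample and hard to sample invertibly.

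\citet{kmr} raised this as a question about representation, and gave a lower bound for flows with narrow layers. Their proof compares the number of small generators with the number of flows of a given size. It applies equally to non-invertible networks with the same number of parameters, and one sufficiently wide layer escapes it. So it leaves open whether a flow ever has to be substantially larger than a generator, or deeper when it is allowed to be wide.

We show that both happen, and we find the exact order of the cost for one simple distribution. To sample it, draw a vector with independent coordinates, choose one coordinate at random, and move it close to a fine grid. A generator pays only for the coordinate it chooses. We prove that a flow has to pay for a constant fraction of all the coordinates.

\section{Related Work}

The closest work is that of \citet{kmr}, which we compare with ours in Remark~\ref{rmk:kmr}. Their other results, on universality and on linear maps, have been complemented or improved by \citet{teshima}, \citet{lee}, \citet{urschel} and \citet{draxler}. Known lower bounds for flows concern special layers \citep{kong}, or Lipschitz constants and topology \citep{cornish,verine,ren}. \citet{bailey} count affine pieces to bound the size of generators whose latent dimension is smaller than the data dimension. In our main case these dimensions are equal. We know of no earlier unconditional separation between a generator and all invertible networks of comparable size and depth.

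In complexity theory, sampling is known to be easier than computing in several settings \citep{viola}. Assuming one-way functions, some efficiently samplable distributions have no efficient likelihood model; see \citet{bcgl} and, for autoregressive models, \citet{mazor}. Those arguments need an efficient way to evaluate the model at a given point, and an injective network need not provide one.

Our proofs borrow several ideas. Counting oscillations along lines is the method of \citet{telgarsky}. Quadratic lower bounds from the cells of a hyperplane arrangement go back to \citet{dobkin}, for worst-case decision trees. Our average-case bound uses the information-theoretic direct sum argument of \citet{bjks}. Lowering polynomial degrees by subdivision is an idea of \citet{yomdin}. The hard distribution is a mixture of axis-aligned ``Gaussian pancakes'' \citep{dks,clwe}. Proposition~\ref{prop:barrier} adapts a barrier of \citet{vardi}.

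\section{Overview of Results}

We write $\gamma$ for the standard Gaussian and identify measures with their densities. The \emph{law} of a map $F$ is $F_\#\gamma$. A \emph{flow} is a homeomorphism of $\R^d$ whose law has a density.

A \emph{network} of depth $D$ and size $N$ has $N$ units arranged in $D$ layers. A unit applies an activation to an affine function of the input and of the units in all earlier layers. The output is an affine function of the input and all units. Linear layers and skip connections are therefore free, which only strengthens lower bounds. The question we address is the following.

\medskip
{\bf Question:} Is there a small, shallow generator whose law cannot be approximated by any invertible network of comparable size, or by any shallow invertible network of much larger size?
\medskip

For $k\ge d$ and a parameter $\beta$, Section~\ref{s:hard} constructs a ReLU network $g_\beta:\R^k\to\R^d$ of depth $4$. It has $O(k)$ units and $O(k)$ nonzero weights, each of magnitude at most $k^2$. Its law $\mu_\beta$ has a density. The main case is $k=d$, in which the generator and the flow receive the same noise.

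\subsection{Results About ReLU Flows}

\begin{definition}
A \emph{ReLU flow} is a composition of maps $\R^d\to\R^d$, each of which is a bijective ReLU network or the inverse of one. Its size and depth are the sums of the sizes and depths of these networks.
\end{definition}

This includes invertible feedforward networks with leaky ReLU activations. It also includes additive couplings, additive autoregressive layers and invertible residual blocks with ReLU subnetworks, used in either direction and mixed with arbitrary invertible linear maps.

\begin{theorem}[Size and depth of ReLU flows]\label{thm:relu}
For every $\epsilon\in(0,1/2)$ there is $c>0$ with the following property. For all sufficiently large $d$ and all $k\ge d$, let $\mu=\mu_\beta$ with $\beta$ given by \eqref{eq:params}. If a ReLU flow $F$ of size $N$ and depth $D$ satisfies
\[ N\le c\,kd \qquad\text{or}\qquad D\log(N+1)\le c\,k, \]
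then
\begin{equation}\label{eq:far}
\TV(\mu,F_\#\gamma)\ge 1-\epsilon \qquad\text{and}\qquad \KL(\mu\,\|\,F_\#\gamma)\ge c\,k .
\end{equation}
\end{theorem}

The divergence in \eqref{eq:far} is the one that maximum likelihood minimizes. For $k=d$, a flow that is too small or too shallow loses a constant number of bits per dimension. The next theorem shows that both thresholds have the right order.

\begin{theorem}[Matching construction]\label{thm:upper}
Fix $\epsilon\in(0,1/2)$ and $\delta>0$, and let $\mu$ be as above with $d$ sufficiently large. For every integer $2\le p\le 2^k$ there is a bijective ReLU network $F$ of depth $O_\delta(k/\log p)$ and size $O_\delta(dkp/\log p)$ with $\TV(\mu,F_\#\gamma)\le\delta$.
\end{theorem}

Taking $p=2$, the least size of a ReLU flow that approximates $\mu$ in total variation is $\Theta(kd)$. Taking $p=\lfloor N^{1/4}\rfloor$, the least depth at size at most $N$ is $\Theta(k/\log N)$ whenever $k^4\le N\le 2^k$.

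\subsection{Results About General Architectures}

Affine couplings multiply units together, and many networks use smooth activations. To cover them we assume that the numbers in the network have boundedly many bits before the binary point.

\begin{definition}\label{def:regular}
Let $B\ge1$. A continuous activation on an interval $I\subseteq[-2^B,2^B]$ is \emph{$B$-regular} if $I$ can be divided into at most $B$ intervals of length at least $2^{-B}$ with the following property. On each of them, the activation extends holomorphically, with modulus at most $2^B$, to the concentric disc whose radius is the length of that interval.

A map $\R^d\to\R^d$ is a \emph{$B$-regular network} if on $[-2k,2k]^d$ it is computed by a network whose weights and biases have magnitude at most $2^B$, and in which each activation is $B$-regular on an interval containing all its arguments.
\end{definition}

Intervals whose endpoints grow by a factor $3/2$ show that the following are $O(b)$-regular: ReLU, the square, $\tanh$, sigmoid, softplus and GELU on $[-2^b,2^b]$; the exponential on $[-2^b,b]$; and the reciprocal, logarithm and square root on $[2^{-b},2^b]$. A product is a difference of two squares. So affine couplings, autoregressive layers, normalization and attention all fit the definition. The depth $D\geq 1$ counts all layers, including those inside the subnetworks of a coupling.

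\begin{theorem}[Depth of general flows]\label{thm:general}
For every $\epsilon\in(0,1/2)$ there is $c>0$ such that the following holds for all sufficiently large $d$, all $k\ge d$, and $\mu$ as in Theorem~\ref{thm:relu}. Let $F$ be a flow such that either $F$ or $F^{-1}$ is a $B$-regular network of size $N$ and depth $D$. If $D\log(kNB)\le c\,k$, then \eqref{eq:far} holds.
\end{theorem}

The case of $F^{-1}$ is an oscillation count, since the density of the model is then shallow as well. The case of $F$ needs a different argument, because a shallow bijection can have a deep inverse. For instance, $x_i=z_i/10+|z_{i-1}|$ (with $z_0=0$) is a bijection of depth one whose inverse iterates a tent map.

For a second value of $\beta$, the obstruction survives when injectivity fails on a set of small constant probability.

\begin{theorem}[Approximately injective networks]\label{thm:robust}
There are absolute constants $c,\delta>0$ such that for all sufficiently large $d$ and all $k\ge d$, some $\beta=\Theta(1/d)$ has the following property. Let $F$ be a $B$-regular network of size $N$ and depth $D$ with $D\log(kNB)\le c\,k$. If $F$ is injective on a set of Gaussian measure at least $1-\delta$, then $\TV(\mu_\beta,F_\#\gamma)\ge\delta$.
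\end{theorem}

\begin{remark}[Comparison with parameter counting]\label{rmk:kmr}
For flows built from constant-depth blocks with $p$ parameters each, \citet{kmr} show that $k/p$ blocks can be necessary. Theorem~\ref{thm:general} gives $\Omega(k/\log(kpB))$. For leaky ReLU networks of width $d$, their bound is of order $k/d^2$ and Theorem~\ref{thm:relu} gives $\Omega(k)$. Our results do not imply theirs, which allows abstract Lipschitz layers and holds in Wasserstein distance.
\end{remark}

\begin{remark}[Limitations]
The size bound $\Omega(kd)$ is proved only for ReLU flows. Also, like the functions of \citet{telgarsky}, our distributions have structure at an exponentially small scale, and we claim no bound in Wasserstein distance. The next proposition, proved in Appendix~\ref{a:barrier}, shows that a depth separation like ours at polynomial scales would separate PSPACE from non-uniform $\mathrm{TC}^0$. That is a long-standing problem in circuit complexity \citep{vardi}.
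\end{remark}

\begin{proposition}\label{prop:barrier}
Suppose every language in $\mathrm{PSPACE}$ has threshold circuits of constant depth and polynomial size. Let $g$ be a ReLU generator with rational weights. Let $S$ bound its dimensions, description length and Lipschitz constant, as well as $1/\sigma$ and $1/\delta$. Then $(g_\#\gamma)*N(0,\sigma^2I)$ is within total variation distance $\delta$ of the law of a ReLU flow of depth $O(1)$ and size $S^{O(1)}$.
\end{proposition}

\paragraph{Practical takeaways.}
No choice of invertible layers built from standard operations lets flows match all generators at comparable depth. Extra width helps only logarithmically, and tolerating a nearly singular Jacobian does not help. The cost also remains if one gives up an explicit inverse or a tractable determinant. These are worst-case statements, and they do not show that natural data has this structure.

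\section{The Hard Distribution}\label{s:hard}

Throughout, $d$ is sufficiently large. The notation $o(1)$ refers to $d\to\infty$, uniformly in $k\ge d$ and in the model, with $\epsilon$ and $\delta$ fixed. Logarithms are natural, $\phi$ is the standard normal density on $\R$, and $\clip(y,a,b)$ is the point of $[a,b]$ nearest to $y$.

Let $r$ be the power of two in $(d/4,d/2]$. Put $n=\lfloor k/5\rfloor$ and $m=2^{n-1}\sqrt n$, so that $k/10\le\log m\le k$. Let $0<\beta\le1/r$ and $\sigma=\beta/m$. Our reference measure is
\[ \nu=2^{d-r}\gamma\,\mathbf 1_{\mathcal O},\qquad \mathcal O=\{x\in\R^d: x_j\ge0\text{ for all }j>r\}. \]
It is a product of $r$ normal and $d-r$ half-normal distributions. Its density is log-concave and at most $1$. By Poisson summation,
\begin{equation}\label{eq:omega}
\omega(y):=\sum_{j\in\Z}\frac1\beta\,\phi\Big(\frac{y-j}\beta\Big)=\sum_{\xi\in\Z}e^{-2\pi^2\beta^2\xi^2}e^{2\pi\mathrm i\xi y}.
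\end{equation}
This function has period $1$ and mean $1$. Its Fourier coefficients sum to at most $1+(\beta\sqrt{2\pi})^{-1}\le1/\beta$, so $\omega\le 1/\beta$. Define
\[ P_i=\omega(mx_i)\,\nu,\qquad \bar\omega(x)=\frac1r\sum_{i\le r}\omega(mx_i),\qquad P=\bar\omega\,\nu=\frac1r\sum_{i\le r}P_i . \]
The measure $P_i$ is concentrated near the \emph{walls} $\{mx_i\in\Z\}$.

\begin{lemma}\label{l:average}
Let $\psi\ge0$ be $1$-periodic with mean $\bar\psi$, and let $f\ge0$ be integrable and unimodal. Then
\[ \Big|\int f(y)\psi(my)\,dy-\bar\psi\int f\Big|\le\frac{\bar\psi\,\sup f}{m}. \]
\end{lemma}
\begin{proof}
If $f$ is the indicator of an interval, remove whole periods. The two remaining terms both lie in $[0,\bar\psi/m]$. For general $f$, integrate this bound over the superlevel sets, which are intervals.
\end{proof}

In particular, each $P_i$ has total mass within $1/m$ of $1$. If a set $E$ meets every axis-parallel line in $O(1)$ intervals, then $P(E)=\nu(E)+O(1/m)$.

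\begin{lemma}[The generator]\label{l:generator}
There is a ReLU network $g_\beta:\R^k\to\R^d$ of depth $4$, with $O(k)$ units and $O(k)$ nonzero weights of magnitude at most $k^2$, whose law $\mu_\beta$ has a density and satisfies $\|\mu_\beta-P\|_1=o(1)$.
\end{lemma}
\begin{proof}
The first layer computes $\clip(k^2z_j,0,1)$ for $2n+\log_2r\le k-r$ of the coordinates $j>r$. With probability $1-o(1)$ these all equal the fair bits $\mathbf 1\{z_j>0\}$. Call them $a_1,\dots,a_n$, $b_1,\dots,b_n$ and $c_1,\dots,c_{\log_2r}$. The second layer stores
\[ Y=\frac2{\sqrt n}\Big(\sum_ja_j-\frac n2+\sum_j2^{-j}b_j\Big)\in\frac1m\Z,\qquad I=1+\sum_j2^{j-1}c_j\in[r]. \]
The third layer computes $|I-i|$ for $i\le r$. With $v_i=Y+(\sigma-1)z_i$, the output is
\[ x_i=z_i+\relu(v_i-k|I-i|)-\relu(-v_i-k|I-i|)\quad(i\le r),\qquad x_i=|z_i|\quad(r<i\le d). \]
For $i\le r$ we have $\partial x_i/\partial z_i\in\{1,\sigma\}$, so the law has a density.

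With probability $1-o(1)$ all $|v_i|\le k$. Then $x_I=Y+\sigma z_I$, and $x_i=z_i$ for the other $i\le r$. Signs are independent of absolute values. So it remains to show that, for a standard normal $Z$, the density of $Y+\sigma Z$ is within $o(1)$ of $\phi(y)\omega(my)$ in $L^1$. Since $\omega(my)=m^{-1}\sum_j\sigma^{-1}\phi((y-j/m)/\sigma)$, this distance is at most
\begin{equation}\label{eq:lattice}
\sum_j\Big|\Pr\Big(Y=\frac jm\Big)-\frac1m\phi\Big(\frac jm\Big)\Big|+\frac1m\sum_j\E\Big|\phi\Big(\frac jm+\sigma Z\Big)-\phi\Big(\frac jm\Big)\Big|.
\end{equation}
The second sum is $O(\sigma+1/m)$ because $\phi$ has bounded variation. For the first, let $U$ be uniform on $[0,1)$ and independent of the rest. Then $Y+U/m$ has the law of $\frac2{\sqrt n}(\mathrm{Bin}(n,\frac12)-\frac n2+U)$. Its density tends to $\phi$ pointwise by the de Moivre--Laplace theorem, and hence in $L^1$ by Scheff\'e's lemma. Integrating over the intervals $[j/m,(j+1)/m)$ shows that the first sum is $o(1)$.
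\end{proof}

Let $T=\{x\in\mathcal O:\,||x|^2-d|\le d^{2/3}\}$ and $\nu_0=2^{d-r}(2\pi e)^{-d/2}$. By Chebyshev's inequality and Lemma~\ref{l:average},
\begin{equation}\label{eq:typical}
\nu(T^c)=o(1),\qquad P(T^c)=o(1),\qquad e^{-d^{2/3}}\le\nu/\nu_0\le e^{d^{2/3}}\ \text{ on }T.
\end{equation}
For Theorems~\ref{thm:relu}--\ref{thm:general} we take
\begin{equation}\label{eq:params}
t=\lceil5/\epsilon\rceil,\qquad\alpha=\frac1{400t},\qquad\beta=m^{-\alpha}\le e^{-\alpha d/10}.
\end{equation}
Given a probability density $q$, define its \emph{peak set} $A$ and a slightly larger set $A^+$ by
\[ A=\{q>\beta^{-1/4}\nu_0\},\qquad A^+=\{q>\tfrac12\beta^{-1/4}\nu_0\}. \]
The volume of $A^+$ is at most $2\beta^{1/4}/\nu_0$. So \eqref{eq:typical} and \eqref{eq:params} give
\begin{equation}\label{eq:peak}
\nu(A^+)=o(1),\qquad \nu\le q/d\ \text{ on }A\cap T .
\end{equation}
A good model must place its peaks on the walls.

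\begin{lemma}\label{l:reduction}
Under \eqref{eq:params}, if $P(A)\le\epsilon/2$, then $\TV(\mu,q)\ge1-\epsilon$ and $\KL(\mu\|q)\ge\alpha k/200$.
\end{lemma}
\begin{proof}
Let $W=\{x:\dist(mx_i,\Z)\le\sqrt\beta\text{ for some }i\le r\}$. Lemma~\ref{l:average} gives $\nu(W)\le3r\sqrt\beta$ and $P(W^c)\le2\Pr(|\beta Z|>\sqrt\beta)=o(1)$. For $E=(W\cap T)\setminus A$ we therefore have
\[ \mu(E)\ge1-\epsilon/2-o(1),\qquad q(E)\le\beta^{-1/4}e^{d^{2/3}}\nu(W)\le\beta^{1/5}. \]
This proves the first claim. By data processing, $\KL(\mu\|q)\ge\mu(E)\log(1/q(E))-\log2\ge\alpha k/100-\log 2$.
\end{proof}

\section{Proof of Theorems \ref{thm:relu} and \ref{thm:upper}: Size and Depth of ReLU Flows}

\subsection{Lower Bound}

A ReLU network is affine on convex cells. The images of these cells may overlap for a general generator, but for a bijection they tile the space. We show that a tile can follow the walls in direction $i$ only if it reveals about $\log m$ bits of $x_i$. Information about independent coordinates adds up, so many tiles are needed.

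\begin{lemma}\label{l:cells}
Suppose $M$ disjoint open convex sets cover $\R^d$ up to a null set, and the density $q$ is log-concave on each. Under \eqref{eq:params},
\[ P(A)\le\frac{2\log M}{r\log m}+o(1). \]
\end{lemma}
\begin{proof}
Let $X\sim\nu$ and let $\mathcal C$ be the cell containing $X$. Fix $i\le r$. For a convex set $C$, let $f_C$ be the density of $X_i$ on the event $X\in C$, so that $\int f_C=\nu(C)$. Marginals of log-concave functions are log-concave \citep{prekopa}, so $f_C$ is log-concave. If $C$ is a cell then $C\cap A$ is convex, and the same applies to $f_{C\cap A}$.

For a cell with $\nu(C)>0$, put $\lambda_C=\sqrt m\,\nu(C)\phi$. We have
\[ f_C-f_{C\cap A}\ \ge\ \min(f_C,\lambda_C)-\min(f_{C\cap A},\lambda_C). \]
Both minima are log-concave, hence unimodal, and both are at most $\sqrt m\,\nu(C)/2$. Multiply by $\omega(my)$, integrate, and apply Lemma~\ref{l:average} to each minimum:
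\[ P_i(C\setminus A)\ge\int\min(f_C,\lambda_C)-\nu(C\cap A)-\frac{\nu(C)}{\sqrt m}. \]
Define the information density $\iota_i=\log\big(f_{\mathcal C}(X_i)/(\nu(\mathcal C)\phi(X_i))\big)$. Since $\min(f_C,\lambda_C)\ge f_C\mathbf 1\{f_C\le\lambda_C\}$, summing over the cells gives
\[ P_i(A^c)\ge\Pr\big(\iota_i\le\tfrac12\log m\big)-\nu(A)-m^{-1/2}. \]
The mean of $\iota_i$ is the mutual information $\mathsf I(X_i;\mathcal C)$. Its negative part has mean at most $1$, because $\Pr(\iota_i<-y)\le e^{-y}$. Markov's inequality and \eqref{eq:peak} now give
\[ P_i(A)\le\frac{2\,\mathsf I(X_i;\mathcal C)+2}{\log m}+o(1). \]
The coordinates of $X$ are independent, so $\sum_{i\le r}\mathsf I(X_i;\mathcal C)\le \mathsf I(X;\mathcal C)\le\log M$. Averaging over $i$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
In a ReLU network, a layer with $N'$ units cuts each convex cell formed by the earlier layers with at most $N'$ hyperplanes. This produces at most $\min(2^{N'},(N'+1)^d)$ convex parts. If the network is bijective, the images of its cells are convex and tile $\R^d$, and the inverse is affine on each. Under composition, the numbers of cells at most multiply. So $F^{-1}$ is affine on each of $M$ convex cells that tile $\R^d$, where
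\[ \log M\le\min\big(N,\ dD\log(N+1)\big)\le c\,kd. \]
On each cell, $q=\gamma(F^{-1})\,|\det\nabla F^{-1}|$ is log-concave. As $r\log m\ge kd/40$, Lemma~\ref{l:cells} gives $P(A)\le80c+o(1)$. Take $c=\alpha/200$ and apply Lemma~\ref{l:reduction}.
\end{proof}

\subsection{Upper Bound}\label{s:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We build a triangular map. It inspects the fractional parts of $mz_1,\dots,mz_r$ in parallel and uses them to select one coordinate. Implied constants may depend on $\delta$.

\emph{Periodic functions.} The tent map with $p$ pieces is one layer of $p$ units, and its $\ell$-fold composition has $p^\ell$ equal pieces \citep{telgarsky,bailey}. So $\dist(y,\Z)$ can be computed on an interval of length $O(km)$ in depth $O(k/\log p)$ and size $O(kp/\log p)$. During one period, the pair $(\dist(y,\Z),\dist(y+\frac14,\Z))$ traverses the boundary of a square once. A piecewise linear function on this boundary with $O(1)$ breakpoints extends conically to the plane, and the extension is a ReLU network of size $O(1)$. Hence the same bounds hold for every continuous, $1$-periodic, piecewise linear function with $O(1)$ breakpoints per period. We apply such functions to $y_j=\clip(mz_j,-\lceil km\rceil,\lceil km\rceil)$.

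\emph{The first $r$ coordinates.} Choose a symmetric, positive histogram on an interval $[-b\beta,b\beta]$ within total variation distance $\delta/3$ of $N(0,\beta^2)$. Both $b$ and the number of bins can be taken $O(1)$. Let $\kappa_j=1/(r-j+2)$. Let $S_j$ be the odd, increasing, piecewise linear homeomorphism of $\R$ such that
\begin{itemize}[itemsep=0pt]
\item $S_j(y+1)=S_j(y)+1$;
\item $S_j$ carries the uniform law on $[-\kappa_j/2,\kappa_j/2]$ to the histogram;
\item $S_j$ is affine on $[\kappa_j/2,1-\kappa_j/2]$.
\end{itemize}
Then $\tau_j(z_j)=z_j+(S_j(y_j)-y_j)/m$ is an increasing homeomorphism that moves points by at most $1/m$.

Call $j$ a \emph{hit} if $\dist(y_j,\Z)\le\kappa_j/2$. Let $H_j$ be a piecewise linear function of $\dist(y_j,\Z)$ that equals $1$ up to $\kappa_j/2$ and decreases to $0$ at $\kappa_j/2+d^{-2}$. Set
\[ a_j=\relu\Big(1-\sum_{i<j}H_i\Big),\qquad F_j(z)=\mathrm{median}\big(z_j-a_j,\ \tau_j(z_j),\ z_j+a_j\big). \]
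For fixed $z_1,\dots,z_{j-1}$, this is an increasing homeomorphism in $z_j$. So $(F_1,\dots,F_r)$ is a bijection, and it has the stated depth and size.

To find its law, we may change the input law by $O(d/m)$ in total variation so that each $mz_j$ is a rounded Gaussian plus an independent uniform variable on $[-\frac12,\frac12]$. With probability $1-o(1)$, no clipping occurs and each $H_j$ is the indicator of a hit. The first hit $I$ takes each value in $[r]$ with probability $\kappa_j\prod_{i<j}(1-\kappa_i)=1/(r+1)$. Given $I$, the outputs are independent. Those with $j>I$ equal $z_j$. Those with $j<I$ are within $O(\beta+1/m)=o(1/d)$ of a standard normal. By \eqref{eq:lattice}, applied to a rounded Gaussian, output $I$ is within $\delta/3+o(1)$ of $\phi(y)\omega(my)$.

\emph{The other coordinates.} We approximate the increasing map that carries a normal to a half-normal. As knots, take the points $\tan(\pi l/2L)$ for integers $|l|<L$, together with the preimages of the positive ones under this map. Interpolate linearly and extend with slope one. On both sides, a bin between consecutive knots that contains $y$ has length $O((1+y^2)/L)$, and the two end bins have mass $O(1/L)$. Since $\int(1+y^2)|\phi'(y)|\,dy<\infty$, both distributions are within $O(1/L)$ of their histograms on the inner bins. The interpolant carries one histogram to the other. With $L=O(d/\delta)$, the total error over all coordinates $j>r$ is at most $\delta/3$. This uses one layer of $O(d^2)\le O(kd)$ units.

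The law of $F$ is thus within $2\delta/3+o(1)$ of $P$, and Lemma~\ref{l:generator} completes the proof.
\end{proof}

\section{Proof of Theorems \ref{thm:general} and \ref{thm:robust}: Depth of General Invertible Networks}\label{s:general}

There are no convex cells now, so we argue in the latent space. A shallow network $F$ can keep a sample near a wall in direction $i$ only where $F_i$ is almost constant. Its Jacobian determinant shows that, at the same time, most other coordinates sweep evenly across their own walls. The parts of latent space that serve different directions must then have overlapping images where the walls cross. Injectivity rules this out.

We use the area formula: if $F$ is Lipschitz and is injective on a measurable set $E$, then $\int_Ef(F)\,|\det\nabla F|=\int_{F(E)}f$ for measurable $f\ge0$. Also, a Lipschitz map sends $\{\det\nabla F=0\}$ to a null set.

\subsection{Shallow Networks Vary Slowly}

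Let $G$ be a $B$-regular network of size $N$ and depth $D$, and let $\Omega=[-k,k]^d$. We write $\poly$ for any quantity bounded by an absolute power of $kNB$. Appendix~\ref{a:slow} shows that on $2\Omega$ the values and the Lipschitz constant of $G$ are at most $V-1$, for some $V=2^{\poly}$. So for almost every $z\in\Omega$, the triple $(z,G(z),\nabla G(z))$ lies in
\[ \mathcal J=\Omega\times[-V,V]^d\times[-V,V]^{d\times d}. \]

\begin{definition}
A function $\Psi:\mathcal J\to[-1,1]$ is \emph{slow} if it is $2^{\poly}$-Lipschitz and its total variation along every polynomial arc of degree $\Delta$ in $\mathcal J$ is at most $\poly\cdot\Delta$. We abbreviate $\Psi(z,G(z),\nabla G(z))$ to $\Psi(z)$.
\end{definition}

A product of $O(d)$ slow functions is slow. For the basic examples, let $u=p_1e^{p_3}/p_2$ be $2^{\poly}$-Lipschitz on $\mathcal J$, where $p_1,p_2,p_3$ are polynomials of degree $O(d)$ and $p_2>0$. Along an arc of degree $\Delta$, both $u$ and its derivative have the sign of a polynomial of degree $O(d\Delta)$. So $u$ and $|u|$ have $O(d\Delta)$ intervals of monotonicity. It follows that a monotone, $2^{\poly}$-Lipschitz function of $u$ or $|u|$ with values in $[-1,1]$ is slow. We will use finitely many kinds of slow functions, so all the implied exponents are absolute.

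\begin{lemma}\label{l:slow}
There is an absolute constant $C$ such that $K=(kNB)^{CD}$ has the following property. If $\Psi$ is slow and $w:\Omega\to\mathbb C$ is $2^{\poly}$-Lipschitz with $|w|\le1$, then
\[ \Big|\int_\Omega\Psi\,\partial_aw\,d\gamma\Big|\le K\qquad\text{for every }a\le d. \]
For $a\le r$, the same holds with $\nu$ in place of $\gamma$.
\end{lemma}

The proof, in Appendix~\ref{a:slow}, approximates $G$ along lines by piecewise polynomials and integrates by parts. This is the only place where the architecture enters.

From now on, $t\ge2$ is fixed, $\alpha=1/(400t)$ and $m^{-\alpha}\le\beta\le1/r$. We assume $D\log(kNB)\le ck$ with $c\le\alpha/(10C)$, so that
\begin{equation}\label{eq:K}
K\le m^\alpha .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:general} when $G=F^{-1}$ is a network]
On $\Omega$, the density of the model is $q=\gamma(G)\,|\det\nabla G|$. Let $\Psi=\clip(2\beta^{1/4}q/\nu_0-1,0,1)$. It is slow, equals $1$ on $A$, and vanishes outside $A^+$. Lemma~\ref{l:slow} with $w(x)=\int_0^{mx_i}(\omega-1)$ gives $|\int_\Omega\Psi\,dP_i-\int_\Omega\Psi\,d\nu|\le K/m$. Since $T\subseteq\Omega$,
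\[ P(A)\le P(T^c)+\nu(A^+)+K/m=o(1), \]
and Lemma~\ref{l:reduction} applies.
\end{proof}

\subsection{Frozen and Free Coordinates}

Now let $G=F$. Nothing in this subsection uses injectivity. All integrals against $\gamma$ are over $\Omega$, and $\omega_j$ denotes the function $\omega(mF_j(z))$.

Let $H=\nabla F\,\nabla F^\top+m^{-1}I$. Let $\Gamma_j$ be its leading principal minor of order $j$, with $\Gamma_0=1$, and put $\eta_j=\Gamma_j/\Gamma_{j-1}$. By the Schur complement formula,
\begin{equation}\label{eq:pivot}
\eta_j=\min\{\xi^\top H\xi:\ \xi_j=1,\ \xi_l=0\text{ for }l>j\}\le|\nabla F_j|^2+\frac1m,\qquad\prod_{j\le d}\eta_j\ge(\det\nabla F)^2 .
\end{equation}
Define
\[ s_i=\clip(2-m|\nabla F_i|^2,0,1),\qquad f_j=\clip(\sqrt m\,\eta_j-1,0,1). \]
These functions are slow; for $f_j$, note that $\Gamma_{j-1}\ge m^{-d}$. We call coordinate $i$ \emph{frozen} at $z$ if $s_i>0$, and coordinate $j$ \emph{free} if $f_j=1$. By \eqref{eq:pivot}, $s_i>0$ implies $\eta_i\le3/m$, and so $f_i=0$.

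\begin{lemma}[Most coordinates are free]\label{l:free}
There is a set $\mathcal B\supseteq\Omega^c$ with $\gamma(\mathcal B)=o(m^{-\alpha})$ and the following property. If $z\notin\mathcal B$, $F(z)\in T$ and $|\det\nabla F(z)|\ge\gamma(z)/m$, then all but at most $r/(4t)$ coordinates are free at $z$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{l:slow} with $\Psi=\clip(\partial_aF_j,-1,1)$ and $w=\clip(F_j/d,-1,1)$. The integrand is nonnegative. It equals $|\partial_aF_j|/d$ wherever $|\partial_aF_j|\ge1$ and $F\in T$. By \eqref{eq:K},
\[ \gamma\{z\in\Omega:\ F(z)\in T,\ |\partial_aF_j(z)|>m^{3\alpha}\}\le d\,m^{-2\alpha}. \]
Let $\mathcal B$ be the union of these $d^2$ sets, the set $\{|z|^2>10k\}$, and the null set of points of $\Omega$ where $F$ is not differentiable. Then $\gamma(\mathcal B)\le d^3m^{-2\alpha}+e^{-2k}=o(m^{-\alpha})$.

At a point $z$ as in the statement, $\gamma(z)\ge(2\pi)^{-d/2}e^{-5k}$. So \eqref{eq:pivot} gives $\prod_j\eta_j\ge m^{-C'}$ for an absolute constant $C'$, and $\eta_j\le m^{7\alpha}$ for every $j$. A coordinate that is not free has $\eta_j<2m^{-1/2}\le m^{-1/3}$. There are therefore at most $21\alpha d+3C'$ such coordinates. This is less than $d/(16t)<r/(4t)$.
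\end{proof}

\begin{lemma}[Equidistribution]\label{l:equi}
Let $\Psi$ be slow, let $J\subseteq[r]$ with $|J|\le t$, and let $i\in[r]\setminus J$. Write $f_J=\prod_{j\in J}f_j$ and $\omega_J=\prod_{j\in J}\omega_j$. Each of the following integrals is $o(1)$, uniformly in $i$ and $J$:
\[ \text{\rm(a)}\ \int\Psi f_J\,(\omega_J-1)\,d\gamma,\qquad
\text{\rm(b)}\ \int\Psi s_if_J\,\omega_i(\omega_J-1)\,d\gamma,\qquad
\text{\rm(c)}\ \int\Psi(1-s_i)(\omega_i-1)\,d\gamma . \]
\end{lemma}
\begin{proof}
Let $\Phi$ be the slow factor $\Psi f_J$, $\Psi s_if_J$ or $\Psi(1-s_i)$, respectively. By \eqref{eq:omega}, each integral has the form
\[ \sum_\xi e^{-2\pi^2\beta^2|\xi|^2}\int\Phi\,w_\xi\,d\gamma,\qquad w_\xi=e^{2\pi\mathrm i\,m\,\xi\cdot F}. \]
The sum is over integer vectors $\xi=\xi'+\xi_ie_i$ with $\xi'$ supported on $J$. In (a), $\xi'\ne0$ and $\xi_i=0$. In (b), $\xi'\ne0$. In (c), $\xi'=0$ and $\xi_i\ne0$. The coefficients sum to at most $\beta^{-t-1}$. Those with $|\xi|>m^{1/8}$ sum to at most $e^{-\pi^2\beta^2m^{1/4}}(2/\beta)^{t+1}=o(1)$.

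Fix a frequency with $|\xi|\le m^{1/8}$ and let $v=\nabla F^\top\xi$. We claim that $|v|\ge m^{-1/2}$ wherever $\Phi\ne0$. In case (c) this follows from $s_i<1$. In cases (a) and (b), let $j$ be the last index with $\xi'_j\ne0$. Since $f_j>0$ and $|\xi_j'|\ge1$, \eqref{eq:pivot} gives
\[ |\nabla F^\top\xi'|^2\ge\eta_j-|\xi'|^2/m\ge m^{-1/2}-m^{-3/4}. \]
In case (b) we also have $|\xi_i|\,|\nabla F_i|\le\sqrt2\,m^{-3/8}$. So in both cases $|v|\ge m^{-1/4}/2$, which proves the claim.

As $\partial_aw_\xi=2\pi\mathrm i\,m\,v_aw_\xi$, the claim gives
\[ \Phi\,w_\xi=\frac1{2\pi\mathrm i\sqrt m}\sum_{a\le d}\Phi\,\Theta_a\,\partial_aw_\xi,\qquad\Theta_a=\frac{m^{-1/2}v_a}{\max(|v|^2,1/m)} . \]
The function $\Theta_a$ is bounded by $1$ and is $2^{\poly}$-Lipschitz. Along an arc of degree $\Delta$, it switches $O(\Delta)$ times between two rational functions of degree $O(\Delta)$. Hence it is slow, and Lemma~\ref{l:slow} gives $|\int\Phi w_\xi\,d\gamma|\le dK/\sqrt m$. These frequencies contribute at most $d\,m^{\alpha(t+2)-1/2}=o(1)$ in total.
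\end{proof}

\subsection{Using Injectivity}

Define
\[ R(z)=\frac{2^{d-r}\gamma(F(z))\,|\det\nabla F(z)|}{\gamma(z)} . \]
It has the form $|u|$ considered above. If $F$ is a flow with law $q$, the area formula gives $q(F(z))=\gamma(z)/|\det\nabla F(z)|$ for almost every $z\in\Omega$. So $R=\nu(F)/q(F)$ wherever $F\in\mathcal O$.

\begin{proof}[Proof of Theorem~\ref{thm:general} when $F$ is a network]
We use the parameters \eqref{eq:params}. Let $\chi(x)=\prod_{j>r}\clip(d^2x_j,0,1)\le\mathbf 1_{\mathcal O}(x)$, and consider the slow weight
\[ h=\chi(F)\,\min(R,1/d). \]

\emph{Step 1: passing to the latent space.} Let $A'$ be the set of $x\in A\cap T$ such that $\chi(x)=1$, $q(x)\le m$ and $F^{-1}(x)\notin\mathcal B$. We check that $P(A\setminus A')=o(1)$. First, $P(T^c)=o(1)$ and $P(\chi<1)=O(1/d)$. Next, $\{q>m\}$ has volume at most $1/m$, so its $P$-measure is at most $1/(\beta m)$. Finally, $P\le\nu/\beta\le q/\beta$ on $A\cap T$ by \eqref{eq:peak}, so $P(A\cap T\cap F(\mathcal B))\le\gamma(\mathcal B)/\beta=o(1)$.

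Let $\mathcal G=F^{-1}(A')$. Almost everywhere on $\mathcal G$, we have $h=R$ by \eqref{eq:peak}, and Lemma~\ref{l:free} applies. Changing variables,
\[ P(A)\le\frac1r\sum_{i\le r}\int_{\mathcal G}h\,\omega_i\,d\gamma+o(1). \]
By Lemma~\ref{l:equi}(c), $\int h(1-s_i)\omega_i\,d\gamma\le\int h\,d\gamma+o(1)\le1/d+o(1)$. So only frozen coordinates contribute:
\begin{equation}\label{eq:frozen}
P(A)\le\frac1r\sum_{i\le r}\int_{\mathcal G}h\,s_i\,\omega_i\,d\gamma+o(1).
\end{equation}

\emph{Step 2: a crossing of $t$ walls is covered at most once.} Let $J\subseteq[r]$ have size $t$. We have $h\gamma\le\nu(F)\,|\det\nabla F|$, and $F$ is injective. By the area formula and Lemma~\ref{l:average},
\[ \int h\,\omega_J\,d\gamma\le\int_{\R^d}\prod_{j\in J}\omega(mx_j)\,d\nu(x)\le(1+1/m)^t . \]
Since $s_if_i=0$, at most one term of $\sum_{i\in J}s_if_{J\setminus\{i\}}$ is nonzero at any point. This sum is therefore at most $1$, and
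\[ \sum_{i\in J}\int h\,s_if_{J\setminus\{i\}}\,\omega_i\,\omega_{J\setminus\{i\}}\,d\gamma\le1+o(1). \]
By Lemma~\ref{l:equi}(b), we may drop the factor $\omega_{J\setminus\{i\}}$ from each term:
\begin{equation}\label{eq:crossing}
\sum_{i\in J}\int h\,s_if_{J\setminus\{i\}}\,\omega_i\,d\gamma\le1+o(1).
\end{equation}

\emph{Step 3: averaging.} Choose $J$ uniformly among the subsets of $[r]$ of size $t$. Each $i$ belongs to $J$ with probability $t/r$. Given this event and a point of $\mathcal G$, all the other members of $J$ are free with probability at least $1-\frac{t-1}{r-1}\cdot\frac r{4t}\ge\frac12$. Averaging \eqref{eq:crossing} over $J$ gives
\[ \frac t{2r}\sum_{i\le r}\int_{\mathcal G}h\,s_i\,\omega_i\,d\gamma\le1+o(1). \]
With \eqref{eq:frozen}, this yields $P(A)\le2/t+o(1)\le\epsilon/2$. Lemma~\ref{l:reduction} completes the proof, with $c=\alpha/\max(10C,200)$.
\end{proof}

That proof uses injectivity at crossings, which are very rare under \eqref{eq:params}. For Theorem~\ref{thm:robust} we thicken the walls until crossings have constant probability.

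\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Take $t=2$ and $\beta=1/r$. We first show that $P(\bar\omega\le1/16)\ge c_0$ for an absolute constant $c_0>0$. By symmetry it suffices to consider $P_1$. By Lemma~\ref{l:average}, up to $o(1)$ in total variation, the phases $y_j=mx_j \bmod 1$ for $j\le r$ are independent, with $y_1=\beta Z\bmod1$ and the others uniform. We have $\bar\omega=\beta\sum_j\omega(y_j)$. If $3\le|Z|\le4$, the first term is at most $1/32$. With probability $(1-6\beta)^{r-1}\to e^{-6}$, all the other phases are at distance at least $3\beta$ from $\Z$. Given this, the sum of the other terms has mean at most $\Pr(|Z|\ge3)+o(1)<1/64$. It is then at most $1/32$ with probability at least $1/2$. This gives $c_0$.

Suppose now that $F$ is injective on a set of measure $1-\delta$ and that $\TV(\mu_\beta,F_\#\gamma)<\delta$. We absorb $o(1)$ terms into $O(\delta)$. Let $E$ be the part of this set that lies in $\Omega$ and on which $\det\nabla F\ne0$. The image of $\{z\in\Omega:\det\nabla F=0\}$ is null, so $\gamma(E)\ge1-O(\delta)$. The density $q'$ of $F_\#(\gamma|_E)$ satisfies $q'(F)=\gamma/|\det\nabla F|$ almost everywhere on $E$, and $\|q'-P\|_1=O(\delta)$. The set where $q'/P\notin[\frac12,2]$ has $q'$-measure at most $2\|q'-P\|_1$. Outside that set, $q'\le2P\le 2r\le m$. Together with Lemma~\ref{l:free}, this gives a set $\mathcal G\subseteq E$ of measure $1-O(\delta)$ on which
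\[ F\in T,\qquad\tfrac12\le R\cdot\bar\omega(F)\le2,\qquad U_0:=\frac1r\sum_{j\le r}f_j\ge\frac78 . \]

Let $U=r^{-1}\sum_{j\le r}f_j\omega_j\le\bar\omega(F)$, and let $\Psi=\clip(R/4-1,0,1)$, which is slow. Apply Lemma~\ref{l:equi}(a) to singletons and pairs, and use $\omega_j^2\le r\omega_j$ for the diagonal terms of $U^2$. This gives
\[ \int\Psi\,(U-U_0)\,d\gamma=o(1),\qquad\int U^2\,d\gamma\le2+o(1). \]
On $\mathcal G$, if $\Psi>0$ then $\bar\omega(F)\le1/2$, and so $U-U_0\le-1/4$. Also on $\mathcal G$, if $\bar\omega(F)\le1/16$ then $\Psi=1$. Therefore
\[ \frac{c_0-O(\delta)}4\le\int_{\mathcal G}\Psi\,(U_0-U)\,d\gamma\le\int_{\Omega\setminus\mathcal G}U\,d\gamma+o(1)=O(\sqrt\delta), \]
where the last step is the Cauchy--Schwarz inequality. This is false for a sufficiently small absolute constant $\delta$.
\end{proof}

\section{Conclusion}

Requiring a ReLU generator to be invertible can multiply its size by the dimension. For all standard architectures of polynomial size, it can raise the depth from a constant to nearly the dimension. The cause is that a generator may let simple pieces of its output pass through one another, and an injective map may not. It remains open whether the size bound $\Omega(kd)$ extends to networks with products and smooth activations, when narrow layers and unlimited depth are allowed.

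\appendix

\section{Missing Proofs for Section~\ref{s:general}}\label{a:slow}

Let $G$ be a $B$-regular network of size $N$ and depth $D\le N$. By Cauchy's estimates, each activation $\rho$ is $2^{O(B)}$-Lipschitz on its interval, and $\rho'$ has total variation $2^{O(B)}$ there.

\begin{lemma}\label{l:dc}
On $2\Omega$, the map $G$ is bounded by $2^{\poly}$, and each of its coordinates is a difference of two convex $2^{\poly}$-Lipschitz functions. For $0<\zeta\le1$, the matrix $\nabla_\zeta G$ of forward difference quotients with step $\zeta$ satisfies $\int_\Omega|\nabla_\zeta G-\nabla G|\,dz\le2^{\poly}\zeta$.
\end{lemma}
\begin{proof}
The bound on values follows from Definition~\ref{def:regular}. Suppose $u=u_1-u_2$ with $u_1,u_2$ convex and $L$-Lipschitz. Then $\relu(u-a)=\max(u_1-a,u_2)-u_2$ has the same form. On its interval, $\rho$ is an affine function plus $\int\relu(\cdot-a)\,d\rho'(a)$. So $\rho(u)$ has this form with constant $2^{O(B)}L$. An affine combination multiplies the constant by at most $(N+d)2^B$. Induction over the layers proves the first statement.

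For a convex $L$-Lipschitz function $u$ of one variable,
\[ 0\le\frac{u(y+\zeta)-u(y)}\zeta-u'(y)\le u'(y+\zeta)-u'(y) \]
almost everywhere, and the right side integrates to at most $2L\zeta$. Integrating over the other coordinates costs a factor $(2k)^{d-1}=2^{\poly}$.
\end{proof}

\begin{lemma}\label{l:pieces}
Let $\zeta=2^{-\poly}$. On every line segment in $2\Omega$, the coordinates of $G$ are uniformly within $\zeta^2$ of piecewise polynomials of degree $\poly$ on a common partition with $\poly^D$ pieces.
\end{lemma}
\begin{proof}
Fix a degree $\Delta$. Suppose that on some partition of the segment, the units in the first $\ell$ layers are approximated within $e_\ell$ by polynomials of degree at most $\Delta$. We start with the trivial partition and $e_0=0$. The argument of a unit in the next layer is then approximated within $N2^Be_\ell$ by a piecewise polynomial $\tilde u$ of degree at most $\Delta$.

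Extend the activation $\rho$ continuously by constants outside its interval. Let $\tilde\rho$ be obtained by replacing $\rho$, on each of its at most $B$ subintervals, by its Taylor polynomial of degree $\Delta$ at the midpoint. By Cauchy's estimates, $|\tilde\rho-\rho|\le2^{B-\Delta}$. Cut each piece wherever some nonconstant $\tilde u$ takes a value that is a breakpoint of its activation. This makes at most $2NB\Delta$ cuts per piece. On each new piece, $\tilde\rho(\tilde u)$ is a polynomial of degree at most $\Delta^2$, bounded by $2^{B+1}$.

We now lower the degree. By Markov's polynomial inequality, on a piece of length $L$ the $j$th derivative of this polynomial is at most $2^{B+1}(2\Delta^4/L)^j$. Divide the piece into $2\Delta^4$ equal parts. On each part, the Taylor polynomial of degree $\Delta$ at the midpoint has error at most $2^{B-\Delta}$.

So one layer multiplies the number of pieces by at most $2\Delta^4(2NB\Delta+1)$, and $e_{\ell+1}\le N2^{O(B)}e_\ell+2^{B+1-\Delta}$. The output has error at most $N2^Be_D$. It suffices to take $\Delta=O(\log(1/\zeta)+D(B+\log N))=\poly$.
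\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:slow}]
Take $\zeta=2^{-\poly}$ sufficiently small. Both $\Psi$ and $w$ are $2^{\poly}$-Lipschitz, and both $\gamma$ and $\nu$ have density at most $1$. By Lemma~\ref{l:dc}, replacing $\nabla G$ by $\nabla_\zeta G$ changes the integral by at most $1$.

Fix a line in direction $e_a$, and consider its segment in $\Omega$. Apply Lemma~\ref{l:pieces} to this segment and to its translates by $\zeta e_1,\dots,\zeta e_d$, and take the common refinement of the partitions. We obtain a piecewise polynomial curve in $\mathcal J$ that is entrywise within $2\zeta$ of $(z,G,\nabla_\zeta G)$. It has degree $\poly$ and $\poly^D$ pieces. Let $\tilde\Psi$ be the value of $\Psi$ along it. Using $\tilde\Psi$ changes the integral along the segment, with weight $\phi$, by at most $1$.

Since $\Psi$ is slow and bounded by $1$, the total variation of $\tilde\Psi\phi$, including jumps, is $\poly^D$. Integration by parts and $|w|\le1$ give $|\int\tilde\Psi\,\phi\,\partial_aw|\le\poly^D$. Both measures are product probability measures whose $a$th factor is $\phi$, so averaging over the lines finishes the proof.
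\end{proof}

\section{Proof of Proposition~\ref{prop:barrier}}\label{a:barrier}

\begin{proof}
Here $\poly$ means $S^{O(1)}$, and it suffices to achieve error $O(\delta)$. The partial derivatives of the target density have $L^1$ norm at most $1/\sigma$. All but $\delta$ of its mass lies within distance $\poly$ of $g(0)$. After an affine change of variables, the target is therefore within $O(\delta)$ of a histogram on the unit cells of $[0,L]^d$, with $L=\poly$.

Riemann sums compute the cell probabilities to exponential accuracy in polynomial space, from the description of $g$. Make these approximations positive, and form the conditional law of the $j$th cell index given the earlier ones. Round its probabilities to positive multiples of $1/Q$ that sum to $1$, where $Q=\poly$ is at least $dL/\delta$. This changes the histogram by $O(\delta)$. Let $b_{j,l,s}$ be the bit which says that the conditional probability of the value $l$ is at least $s/Q$. It is a PSPACE function of the earlier cell indices and the description of the problem. By assumption, it has threshold circuits of constant depth and polynomial size.

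Steep ramps read the cell indices from $x$, correctly outside a set of probability $\delta$. A threshold gate with integer weights is simulated on Boolean inputs by a ramp made of two ReLUs. So each $b_{j,l,s}$ becomes a constant-depth ReLU network in $x_1,\dots,x_{j-1}$ with values in $[0,1]$. We set $b_{j,l,1}\equiv1$ and define
\[ u_j(x)=\frac1Q\sum_{l=0}^{L-1}\sum_{s=1}^Q\min\big(b_{j,l,s},\ \clip(x_j-l,0,1)\big)+\relu(x_j-L)-\relu(-x_j). \]
For all values of the earlier coordinates, this is an increasing homeomorphism in $x_j$. So $u$ is a bijection. When the indices are read correctly, $u_j$ is the conditional distribution function of $x_j$ under the histogram. Hence $u$ carries the target to within $O(\delta)$ of the uniform law on $[0,1]^d$.

Finally, apply to each coordinate an increasing piecewise linear homeomorphism that carries the uniform law to a histogram within $\delta/d$ of a standard normal. This needs $\poly$ pieces. The composition is a bijective ReLU network of constant depth and polynomial size, and it carries the target to within $O(\delta)$ of $\gamma$. Bijections preserve total variation distance, so its inverse is the required flow.
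\end{proof}

\end{document}
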